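\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dom}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\ba}{\mathbf a}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Galerkin Rates and Large Deviations for\\ Stochastic Neural Fields with Discontinuous Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Amari-type neural fields on a bounded domain with additive trace-class noise, where the gain is the sum of a Lipschitz function and a bounded Borel function. We assume that the kernel satisfies $\sup_y\|w(\cdot,y)\|_{L^2}<\infty$ and that finitely many noise modes together have a variance bounded below in space. We prove that every moment of the spectral Galerkin error is bounded by the projection error of the data, and that the approximations converge almost surely with an arbitrarily small loss in the exponent. The moment bound is sharp when the projection error of the kernel operator $K$ is dominated by that of the noise. Suppose in addition that the gain has one-sided limits, the covariance $Q$ is injective and $Q^{-1/2}K$ is compact. Then we prove a large deviation principle (LDP) whose rate function is given by a Filippov inclusion, and we find the exponential order of the mean exit time from bounded, strictly star-shaped, attracted neighbourhoods of an equilibrium in $L^2$. Both results also hold for Galerkin systems whose dimension tends to infinity arbitrarily slowly.
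\end{abstract}

\section{Introduction}

Neural fields go back to Wilson and Cowan \cite{WC} and Amari \cite{Amari}. Amari worked with a Heaviside gain, and discontinuous gains are still widely used because they allow explicit constructions of patterns \cite{GC}. Kuehn and Riedler \cite{KR} studied the stochastic model
\begin{equation}\label{eq:amari}
dU_t(x)=\Big[-\alpha U_t(x)+\int_\dom w(x,y)f(U_t(y))\,dy\Big]dt+\eps\,dW_t(x)
\end{equation}
with a trace-class $Q$-Wiener process $W$. They proved that its spectral Galerkin approximations converge almost surely \cite[Thm.~8.1]{KR}, and they transferred a large deviation formula for exit times from \cite{DPZ}; see \cite[Thm.~7.1]{KR}. Both results require $f$ to be globally Lipschitz. They ask how far this assumption can be weakened.

The later works \cite{FI} on well-posedness, \cite{KT} on gradient structures and \cite{Avi} on deterministic projection methods keep the Lipschitz assumption. Closest to our setting is the paper of Kr\"uger and Stannat \cite{KS} on the Heaviside gain. They construct solutions by monotone iteration, show that deterministic uniqueness can fail, and observe that a suitably correlated noise restores it. Regularization by noise is classical for nondegenerate finite-dimensional equations \cite{Ver,Davie}. For irregular drifts in infinite dimensions there are uniqueness theorems \cite{DFPR,ABGS} and optimal approximation rates \cite{BDG}, but these use a smoothing linear part, which \eqref{eq:amari} lacks. In finite dimensions, LDPs for a drift that jumps across a hyperplane are given in \cite{BDE,CS}. We know of no earlier Galerkin convergence theorem or LDP for \eqref{eq:amari} with discontinuous $f$.

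Our main result, Theorem \ref{thm:gal}, removes all continuity assumptions on $f$ from the Galerkin theorem and adds rates. We only ask that $f$ be Lipschitz up to a bounded Borel function, and we obtain the same order of convergence as for Lipschitz gains. In exchange we need a uniform $L^2$ bound on the kernel and a lower bound on the pointwise variance of the noise. The latter cannot be omitted. If moreover $f$ has one-sided limits and the noise is rougher than the kernel in the sense of (H5) below, Theorem \ref{thm:ldp} gives an LDP. Theorem \ref{thm:exit} then gives exit-time asymptotics for a class of domains in $L^2$. The rate function comes from Filippov's convexification \cite{Fil} of the drift. This is an effect of the spatial continuum, and the formula can fail for a Galerkin system of fixed dimension.

The proof of Theorem \ref{thm:gal} starts from Davie's estimate \cite{Davie} for the averaged derivative of a bounded function. Writing the difference of two solutions as the solution of a linear equation driven by such an average is a known device in the Young regime \cite{CG,GG}. For a Borel gain the average has only Brownian time regularity, so Young's theory does not apply. The new step is a bound on the iterated integrals of the averages at two points of $\dom$, which is uniform in the correlation of the noise at these points. We combine it with a rough path estimate in the style of \cite{Davie2} and with greedy partitions as in \cite{CLL}.

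Section \ref{sec:model} states the standing hypotheses, and Section \ref{sec:gal} states the Galerkin theorem. Section \ref{sec:det} introduces the limiting inclusion. Sections \ref{sec:ldp} and \ref{sec:exit} treat the LDP and exit times, and Section \ref{sec:out} lists open problems. The Galerkin theorem is proved in the appendices.

\section{Amari-Type Models with Irregular Gain}\label{sec:model}

Let $\dom\subset\R^d$ be compact with positive Lebesgue measure, $H=L^2(\dom)$ and $\alpha,\eps>0$. We write $\|\cdot\|$ for $L^2$ norms and for the operator norm on $H$. The norms of $L^1(\dom)$ and $L^\infty(\dom)$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For a path we put $\|X\|_T=\sup_{t\le T}\|X_t\|$ and $X_{s,t}=X_t-X_s$. For a random variable in a Banach space, $|Y|_p$ is the $L^p(\Omega)$ norm of its norm. Let $F(u)=f\circ u$ and $Ku=\int_\dom w(\cdot,y)u(y)\,dy$. We assume throughout:
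\begin{itemize}
\item[(H1)] $f:\R\to\R$ is Borel and $|f(u)-f(u')|\le L(1+|u-u'|)$ for all $u,u'$.
\item[(H2)] $w$ is measurable and $\kappa:=\operatorname{ess\,sup}_y\|w(\cdot,y)\|<\infty$.
\item[(H3)] $W_t=\sum_i\lambda_i\beta^i_tv_i$, with independent Brownian motions $\beta^i$, an orthonormal basis $(v_i)$ of $H$, $\lambda_i\ge0$ and $\sum_i\lambda_i^2<\infty$. There are $N_0$ and $\sigma>0$ such that $\sum_{i\le N_0}\lambda_i^2v_i(x)^2\ge\sigma^2$ for a.e.\ $x$.
\end{itemize}
Interpolating $f$ linearly between the integers, we see that (H1) gives
\begin{equation}\label{eq:split}
f=f_L+f_b,\qquad \operatorname{Lip}(f_L)\le2L,\qquad |f_b|\le 2L .
\end{equation}
Conversely, every sum of a Lipschitz and a bounded Borel function satisfies (H1).

By (H2), $K$ is Hilbert--Schmidt and $\|Ku\|\le\kappa\|u\|_1$. We do not need symmetry of $w$. For symmetric kernels, (H2) is one of the conditions used in \cite[Sec.~3]{KR}.

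The covariance operator is given by $Qv_i=\lambda_i^2v_i$. If the $v_i$ are continuous, the lower bound in (H3) holds, by compactness, as soon as $\sum_i\lambda_i^2v_i(x)^2>0$ for every $x\in\dom$. A single spatially constant Brownian motion is allowed.

A solution of \eqref{eq:amari} is a continuous adapted $H$-valued process that satisfies the integrated equation. We write $O_t=\int_0^te^{-\alpha(t-s)}dW_s$.

\begin{example}
One zero of the variance can destroy uniqueness. Take $\dom=[-1,1]$, $w\equiv\frac12$, $f=\sgn$ with $\sgn0=0$, $U_0=0$ and $W_t(y)=y^3\beta_t$. Let $B_t=\int_0^te^{\alpha s}d\beta_s$. Then $U_t(y)=e^{-\alpha t}(x_t+\eps y^3B_t)$ with $x\ge0$ is a solution if $x_0=0$ and
\[
\dot x_t=e^{\alpha t}\min\{1,(x_t/(\eps|B_t|))^{1/3}\}.
\]
One solution is $x\equiv0$. The solutions starting at $1/n$ are adapted and decrease in $n$. On $[0,T]$ they dominate the positive solution of $\dot x=\min\{1,(x/(\eps\sup_{t\le T}|B_t|))^{1/3}\}$, $x_0=0$. Their limit is therefore a second adapted solution.
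\end{example}

\section{Galerkin Approximation}\label{sec:gal}

Let $P^N$ be the orthogonal projection onto the span of $v_1,\dots,v_N$, and let $P^\infty$ be the identity. Put $K_N=P^NK$ and $W^N=P^NW$. The kernel $w_N(\cdot,y)=P^Nw(\cdot,y)$ of $K_N$ satisfies (H2) with the same $\kappa$. For deterministic $U_0\in H$ the Galerkin system is
\begin{equation}\label{eq:gal}
dU^N_t=[-\alpha U^N_t+K_NF(U^N_t)]\,dt+\eps\,dW^N_t,\qquad U_0^N=P^NU_0 .
\end{equation}
Thus $U^\infty=U$. The projection errors
\[
b_N^2=\sum_{i>N}\lambda_i^2,\qquad \delta_N^2=\|U_0-P^NU_0\|^2+\|K-K_N\|_{HS}^2+b_N^2
\]
tend to zero.

\begin{theorem}\label{thm:gal}
Assume (H1)--(H3) and fix $\eps,T>0$. For $N_0\le N\le\infty$, equation \eqref{eq:gal} has a solution adapted to $W$, and solutions are unique pathwise and in law. The following hold for $N\ge N_0$.
\begin{itemize}
\item[(a)] For every $p\ge2$,
\[
\big(\E\|U-U^N\|_T^p\big)^{1/p}\le C\big(\|U_0-P^NU_0\|+\|K-K_N\|+b_N\big).
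\]
The constant is independent of $N$ and depends on $f$ only through $L$ and $|f(0)|$.
\item[(b)] If $\sup_N\|K-K_N\|/b_N<\infty$ (with $0/0=0$), then the left side in (a) is also at least $c\,(\|U_0-P^NU_0\|+b_N)$, with $c>0$ independent of $N$.
\item[(c)] For every $\eta\in(0,1)$ there is a random variable $Z_\eta$ with all moments finite such that, almost surely, $\|U-U^N\|_T\le Z_\eta\,\delta_N^{1-\eta}$ for all $N$.
\item[(d)] Suppose that $w$ and each $v_i$ are bounded, and that almost surely
\[
e_N:=\|U_0-P^NU_0\|_\infty+\|K-K_N\|_{L^\infty\to L^\infty}+\sup_{t\le T}\|O_t-P^NO_t\|_\infty\to0 .
\]
Then $\sup_{t\le T}\|U_t-U^N_t\|_\infty=O(e_N+\delta_N^{1-\eta})$ almost surely, for every $\eta\in(0,1)$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:A}. Part (c) needs no summability of $\delta_N$. The three limits assumed in (d) are those used in the proof of the supremum-norm part of \cite[Thm.~8.1]{KR}, written here in $L^\infty$. The condition in (b) holds whenever $K=Q^{1/2}S$ with $S$ bounded. This includes the noise $Q=K^2$ of \cite[Sec.~3]{KR}.

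\section{Deterministic Dynamics}\label{sec:det}

In Sections \ref{sec:det}--\ref{sec:exit} we also assume:
\begin{itemize}
\item[(H4)] The one-sided limits $f(u\pm)$ exist for every $u\in\R$.
\end{itemize}
Then $f$ has at most countably many discontinuities. The function $\overline f(u)=\max\{f(u-),f(u+)\}$ is upper semicontinuous, and $\underline f(u)=\min\{f(u-),f(u+)\}$ is lower semicontinuous.

Let $\chi$ be a continuous $H$-valued path on an interval. We call a continuous path $\phi$ an \emph{$(N,\chi)$-solution} if there is a measurable function $\mu_t(y)$ such that
\begin{equation}\label{eq:incl}
\phi_{s,t}=\int_s^t(-\alpha\phi_r+K_N\mu_r)\,dr+P^N\chi_{s,t}\quad\text{for }s<t,\qquad \underline f(\phi)\le\mu\le\overline f(\phi)\quad\text{a.e.}
\end{equation}
An $(\infty,0)$-solution is called \emph{unforced}. By Lemma \ref{lem:occ}, $U^N_t(y)$ avoids the discontinuities of $f$ for a.e.\ $(\omega,t,y)$. Hence $U^N$ is almost surely an $(N,\eps W)$-solution.

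\begin{lemma}\label{lem:comp}
Let $\phi^n$ be $(N_n,\chi^n)$-solutions, where $N_n\to\infty$ and $\chi^n\to\chi$ locally uniformly. The value $N_n=\infty$ is allowed. Suppose that either
\begin{itemize}
\item[(i)] $\phi^n$ is defined on $[0,T]$ and $\phi^n_0$ converges, or
\item[(ii)] $\phi^n$ is defined on $[-T_n,0]$ with $T_n\to\infty$, and takes values in a fixed bounded set.
\end{itemize}
Then a subsequence converges locally uniformly to an $(\infty,\chi)$-solution on $[0,T]$, respectively on $(-\infty,0]$.
\end{lemma}

\begin{proof}
In case (i) the $\phi^n$ are bounded by Gronwall's inequality. So in both cases $\|\mu^n_t\|$ is bounded. For $s\le t$,
\[
\phi^n_t=e^{-\alpha(t-s)}\phi^n_s+K_{N_n}\int_s^te^{-\alpha(t-r)}\mu^n_r\,dr+P^{N_n}\int_s^te^{-\alpha(t-r)}d\chi^n_r .
\]
The last term, defined through integration by parts, converges locally uniformly in $t$. The middle term is relatively compact by the Arzel\`a--Ascoli theorem, because $K$ is compact and $\|K_{N_n}-K\|\to0$. This gives a convergent subsequence in case (i). In case (ii), the first term is uniformly small when $t-s$ is large. So $\{\phi^n_t\}_n$ is totally bounded for each $t$, and a diagonal argument applies.

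Along a further subsequence, $\phi^n\to\phi$ a.e.\ and $\mu^n\to\mu$ weakly in $L^2$ on bounded time intervals. The equation in \eqref{eq:incl} passes to the limit. By semicontinuity, $(\mu^n-\overline f(\phi))^+\to0$ a.e. This sequence is bounded in $L^2$, so it tends to zero in $L^1$. Thus $\mu\le\overline f(\phi)$, and similarly $\mu\ge\underline f(\phi)$.
\end{proof}

\section{The LDP and its Approximation}\label{sec:ldp}

We add one more hypothesis:
\begin{itemize}
\item[(H5)] All $\lambda_i$ are positive, and $K=Q^{1/2}S$ for a compact operator $S$ on $H$.
\end{itemize}
It holds in the gradient case $Q=K$ of \cite{KT} if $K$ is injective. For another example, take $\dom=[0,2\pi]$, the Neumann cosine basis, $\lambda_i=i^{-s}$ with $\frac12<s<1$, and any Lipschitz kernel. Then $K$ maps $H$ boundedly into $H^1(\dom)$, and (H2), (H3) and (H5) hold. For $U_0\in H^1(\dom)$, the moments of the Galerkin error in this example have exact order $N^{1/2-s}$ for every gain satisfying (H1).

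For $\nu\in L^2(0,T;H)$ let $\chi^\nu_t=\int_0^tQ^{1/2}\nu_s\,ds$, and define
\[
I_T(\phi)=\inf\Big\{\frac12\int_0^T\|\nu_t\|^2dt:\ \phi\text{ is an $(\infty,\chi^\nu)$-solution on }[0,T]\Big\}.
\]
For continuous $f$ this is the usual rate function.

\begin{theorem}\label{thm:ldp}
Assume (H1)--(H5). As $\eps\to0$, let $U_0^\eps\to U_0$ in $H$ and let $N(\eps)\in\{N_0,\dots,\infty\}$ tend to infinity. Let $U^\eps$ solve \eqref{eq:gal} with $N=N(\eps)$ and initial value $P^NU^\eps_0$. Put $I(\phi)=I_T(\phi)$ if $\phi_0=U_0$, and $I(\phi)=\infty$ otherwise. Then $I$ has compact level sets in $C([0,T],H)$, and for every Borel set $\Gamma$ in this space
\[
-\inf_{\Gamma^\circ}I\le\liminf_{\eps\to0}\eps^2\ln\P(U^\eps\in\Gamma)\le\limsup_{\eps\to0}\eps^2\ln\P(U^\eps\in\Gamma)\le-\inf_{\overline\Gamma}I .
\]
\end{theorem}

The choice $N(\eps)\equiv\infty$ gives the LDP for \eqref{eq:amari}. The lower bound rests on the next lemma. It realizes the intermediate firing rates in \eqref{eq:incl} by fine spatial oscillations, as in the relaxation of control problems.

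\begin{lemma}\label{lem:rec}
Let $I(\phi)<\infty$ and $r>0$. There are $z\in L^2(0,T;H)$ and a path $\psi$ with $\psi_0=U_0$ and $\dot\psi+\alpha\psi=Q^{1/2}z$, such that $f$ is continuous at $\psi_t(y)$ for a.e.\ $(t,y)$ and
\[
\|\psi-\phi\|_T<r,\qquad \frac12\int_0^T\|z_t-SF(\psi_t)\|^2dt<I(\phi)+r .
\]
\end{lemma}

\begin{proof}
Choose $\mu,\nu$ for $\phi$ with $\frac12\int\|\nu\|^2<I(\phi)+r$. Then $\dot\phi+\alpha\phi=Q^{1/2}z^0$ with $z^0=S\mu+\nu$. Write $\mu=\theta f(\phi+)+(1-\theta)f(\phi-)$ with a measurable $\theta\in[0,1]$. For $E\subset[0,T]\times\dom$ put $\mu^E=1_Ef(\phi+)+1_{E^c}f(\phi-)$. Note that $|f(u+)-f(u-)|\le L$.

Let $E_n$ be the set where the fractional part of $ny_1$ is less than $\theta(t,y)$. For each $t$ we have $1_{E_n}(t,\cdot)\to\theta(t,\cdot)$ weakly in $H$. Indeed, this is the Riemann--Lebesgue lemma if $\theta$ is a simple function, and the general case follows by approximating $\theta$ uniformly from above and below. Since $S$ is compact, $S\mu^{E_n}\to S\mu$ in $L^2(0,T;H)$. So we can fix $E$ with
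\begin{equation}\label{eq:E}
\frac12\int_0^T\|z^0-S\mu^E\|^2dt<I(\phi)+r .
\end{equation}

Approximate $1_E-1_{E^c}$ in $L^2$ by a finite sum $\pi_t=\sum_ic_i(t)v_i$ with $c_i\in C^1$ and $c_i(0)=0$. We may assume that $\pi\ne0$ a.e. To achieve this, add $t\sum_{i\le N_0}\gamma_iv_i$; by (H3) and Fubini's theorem, almost every $\gamma\in\R^{N_0}$ works. If the approximation is close enough, \eqref{eq:E} also holds with $\{\pi>0\}$ in place of $E$.

Now let $\psi=\phi+\delta\pi$ and $z=z^0+\delta Q^{-1/2}(\dot\pi+\alpha\pi)$. As $\delta\downarrow0$, we have $z\to z^0$ and $F(\psi)\to\mu^{\{\pi>0\}}$ in $L^2$, by dominated convergence. By Fubini's theorem, for almost every $\delta$ the function $\psi$ avoids the countably many discontinuities of $f$ almost everywhere. Choose such a $\delta$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
The set $\cK_a^T=\{\chi^\nu:\frac12\int_0^T\|\nu\|^2\le a\}$ is compact in $C([0,T],H)$. The LDP for Gaussian measures \cite[Ch.~12]{DPZ} gives
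\begin{equation}\label{eq:schilder}
\limsup_{\eps\to0}\eps^2\ln\P\big(\dist(\eps W,\cK^T_a)\ge r\big)\le-a\qquad(a,r>0).
\end{equation}
Compactness of the level sets of $I$ follows from Lemma \ref{lem:comp}(i).

\emph{Upper bound.} Let $\Gamma$ be closed and $0<a<\inf_\Gamma I$. We claim that there is $r>0$ such that, for small $\eps$, almost surely $U^\eps\in\Gamma$ implies $\dist(\eps W,\cK^T_a)\ge r$. Otherwise Lemma \ref{lem:comp}(i) would produce $\phi\in\Gamma$ with $I(\phi)\le a$. Now apply \eqref{eq:schilder}.

\emph{Lower bound.} Given $\phi$ and $r$, take $\psi,z$ from Lemma \ref{lem:rec}. With $N=N(\eps)$ put
\[
V_t=P^N\big(\psi_t+e^{-\alpha t}(U_0^\eps-U_0)+\eps O_t\big),\qquad \nu^\eps=z-SF(V).
\]
Then $dV=[-\alpha V+K_NF(V)]dt+P^N(\eps\,dW+Q^{1/2}\nu^\eps dt)$. Let
\[
\rho^\eps=\exp\Big(-\frac1\eps\sum_i\int_0^T\langle\nu^\eps_t,v_i\rangle\,d\beta_t^i-\frac1{2\eps^2}\int_0^T\|\nu_t^\eps\|^2dt\Big).
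\]
We have $\|\nu^\eps_t\|\le\|z_t\|+C(1+\|O\|_T)$. So Fernique's theorem and Novikov's criterion on short subintervals give $\E\rho^\eps=1$. By Girsanov's theorem and uniqueness in law, the law of $V$ under $\rho^\eps\P$ is the law of $U^\eps$.

Under $\P$ we have $\|V-\psi\|_T\to0$ almost surely. Since $f$ has linear growth and is continuous at a.e.\ value of $\psi$, Vitali's theorem gives $F(V)\to F(\psi)$ in $L^2(0,T;H)$. Therefore $\eps^2\ln\rho^\eps\to-\frac12\int\|z-SF(\psi)\|^2$ in probability. For small $\eps$ we obtain
\[
\P(\|U^\eps-\phi\|_T<r)=\E\big[\rho^\eps;\|V-\phi\|_T<r\big]\ge\tfrac12e^{-(I(\phi)+r)/\eps^2}.
\]
As $r$ is arbitrary, the lower bound follows.
\end{proof}

\begin{example}
The condition $N(\eps)\to\infty$ cannot be omitted. Take $\dom=[0,1]$, $w\equiv1$, $v_1\equiv1$, $\lambda_1=1$, $f=\sgn$ and $U_0=0$. The zero path has $I=0$. For $N=1$ the Galerkin system is $du=(-\alpha u+\sgn u)dt+\eps\,d\beta$. On the event $\sup_{t\le T}|u_t|\le r$, Tanaka's formula gives $r\ge(1-\alpha r)T+\eps\tilde\beta_T$ for a Brownian motion $\tilde\beta$. For small $r$ this event has probability at most $e^{-c/\eps^2}$.
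\end{example}

\section{First-Exit Times}\label{sec:exit}

Let $\cD\subset H$ be bounded and open, and let $u^*\in\cD$. We assume that $\cD$ is attracted to $u^*$ and strictly star-shaped, in the following sense.
\begin{itemize}
\item[(H6)] The constant path $u^*$ is an unforced solution, and it is the only unforced solution on $(-\infty,0]$ with values in $\overline\cD$. Moreover, $u^*+(1+s)(u-u^*)\notin\overline\cD$ for all $u\in\partial\cD$ and $s>0$.
\end{itemize}
The last condition holds for convex $\cD$. For example, let $f=1_{[\theta,\infty)}$ with $\theta>0$. Then $\|K\mu_t\|\le\kappa\|\phi_t\|^2/\theta^2$ in \eqref{eq:incl}. So (H6) holds for $u^*=0$ and any centred ball of radius less than $\alpha\theta^2/\kappa$. Define
\[
\bar V=\inf\{I_T(\phi):T>0,\ \phi_0=u^*,\ \phi_T\in\partial\cD\}.
\]

\begin{theorem}\label{thm:exit}
Assume (H1)--(H6). Let $U^\eps$ be as in Theorem \ref{thm:ldp} with $U^\eps_0=u^*$, and let $\tau^\eps=\inf\{t:U^\eps_t\notin\cD\}$. Then $\bar V<\infty$, $\eps^2\ln\E\tau^\eps\to\bar V$, and $\eps^2\ln\tau^\eps\to\bar V$ in probability.
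\end{theorem}

\begin{proof}
The upper bound follows the scheme of Freidlin and Wentzell \cite{FW}, with Lemma \ref{lem:comp} in place of local compactness. We start with an observation. Let $z,z'$ lie in a bounded subset of $H$, and run along the segment from $Q^{1/2}z$ to $Q^{1/2}z'$ in time $\|z-z'\|$. By (H5) this needs only a bounded control, so
\begin{equation}\label{eq:seg}
\text{the cost of the segment is at most }C\|z-z'\| .
\end{equation}
Stationarity gives $u^*=Q^{1/2}z^*$ for some $z^*\in H$. Moving in the direction $v_1$ shows that $\bar V<\infty$. Every path of finite cost from $u^*$ stays in the range of $Q^{1/2}$.

\emph{Upper bound.} Fix $\eta>0$. By \eqref{eq:seg} and (H6), there is a path from $u^*$ to the complement of $\overline\cD$, on some interval $[0,T_1]$, with cost at most $\bar V+\eta$. Theorem \ref{thm:ldp} allows arbitrary initial values tending to $u^*$. Hence there is $r>0$ such that, for small $\eps$, exit by time $T_1$ has probability at least $e^{-(\bar V+2\eta)/\eps^2}$ from every starting point within distance $r$ of $u^*$.

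Next, there is $n$ such that every $(N,\chi)$-solution $\phi:[0,n]\to\overline\cD$ with $N\ge n$ and $\|\chi\|_n\le1/n$ satisfies $\|\phi_n-u^*\|<r$. Otherwise we could shift counterexamples to $[-n,0]$, and Lemma \ref{lem:comp}(ii) would contradict (H6). For small $\eps$ we have $\P(\|\eps W\|_n\le1/n)\ge\frac12$. The Markov property, which follows from well-posedness, now shows that exit by time $n+T_1$ has probability at least $\frac12e^{-(\bar V+2\eta)/\eps^2}$ from every state. Hence
\[
\E\tau^\eps\le2(n+T_1)e^{(\bar V+2\eta)/\eps^2}.
\]

\emph{Backward paths.} Let $\phi:(-\infty,0]\to\overline\cD$ be an $(\infty,\chi^\nu)$-solution with $\phi_0\in\partial\cD$ and $\nu\in L^2(-\infty,0;H)$. We claim that $\frac12\int\|\nu\|^2\ge\bar V$. Lemma \ref{lem:comp}(ii), applied to time shifts of $\phi$, and (H6) give $\phi_t\to u^*$ as $t\to-\infty$. Also $\phi_t=Q^{1/2}z_t$, where
\[
z_t=S\int_{-\infty}^te^{-\alpha(t-s)}\mu_s\,ds+\int_{-\infty}^te^{-\alpha(t-s)}\nu_s\,ds .
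\]
The first term stays in a compact set, and the second tends to zero as $t\to-\infty$. Since $Q^{1/2}$ is injective, $z_t\to z^*$. By \eqref{eq:seg} we can join $u^*$ to $\phi_t$ at vanishing cost, which proves the claim.

\emph{Lower bound.} By (H6), the only unforced solution starting at $u^*$ is constant. So Lemma \ref{lem:comp}(i) gives $\P(\tau^\eps\le T)\to0$ for every $T$. This settles the case $\bar V=0$.

Let $0<a<\bar V$. There is an integer $n$ with the following property. Suppose that $N\ge n$ and $\chi_0=0$, and that an $(N,\chi)$-solution on $[0,n]$ stays in $\overline\cD$ up to a time $t\in[n-1,n]$ at which it lies in $\partial\cD$. Then $\dist(\chi,\cK^n_a)\ge1/n$.

Indeed, otherwise take a counterexample for each $n$, shift $t$ to $0$, and pass to a weak limit $\nu$ of the shifted controls. As $Q^{1/2}$ is compact, the increments of the shifted forcing paths converge locally uniformly to those of $\chi^\nu$. Lemma \ref{lem:comp}(ii) then gives a backward path of cost at most $a$, contrary to the claim.

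Fix $0<\eta<a/2$. By \eqref{eq:schilder} and the stationarity of the increments of $W$, for small $\eps$ we have $\P(j-1\le\tau^\eps\le j)\le e^{-(a-\eta)/\eps^2}$ for all integers $j\ge n$. Summing over $j$ gives $\P(\tau^\eps\le e^{(a-2\eta)/\eps^2})\to0$. Together with the upper bound and Markov's inequality, this proves both limits.
\end{proof}

\section{Outlook}\label{sec:out}

Our theorems do not contain those of \cite{KR} in full. For Lipschitz gains, the $L^2$ convergence there needs neither our kernel bound nor the variance bound, and the exit formula there is stated in $C(\dom)$ and without (H5).

Several questions remain open. Hypothesis (H5) excludes the noise $Q=K^2$, for which fine oscillations of the firing rate are no longer free of cost. We do not know whether $I$ is the rate function in that case. We also do not know the rate function for general Borel gains. Finally, the constants in Theorem \ref{thm:gal} depend on $\eps$, and Theorem \ref{thm:exit} gives no prefactor.

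\appendix

\section{Convergence of the Galerkin Approximation}\label{app:A}

We first remove the damping. Multiply $U^N_t$ by $e^{\alpha t}$ and use the new time $(e^{2\alpha t}-1)/(2\alpha)$. This turns $e^{\alpha t}O_t$ into a $Q$-Wiener process. We keep the names $t$, $T$ and $W$. Equation \eqref{eq:gal} becomes
\begin{equation}\label{eq:X}
X^N_t=P^NU_0+K_N\int_0^tg(s,X^N_s)\,ds+\eps W^N_t,\qquad g(t,x)=\frac{f(x/c_t)}{c_t},\quad c_t=\sqrt{1+2\alpha t}.
\end{equation}
The decomposition \eqref{eq:split} gives $g=g_L+g_b$ with the same bounds. Let $g_n$ be obtained by mollifying $f_b$. It has the same bounds, $|g_n-g|\le4L$, and $g_n(t,\cdot)\to g(t,\cdot)$ a.e.

For a.e.\ $y$, $W^N(y)$ is a real Brownian motion, and we use jointly measurable versions. Fix a constant $C_0$. For $N_0\le N\le\infty$, an \emph{$N$-field} is a process $X_t=X_0+\int_0^tb_s\,ds+\eps W^N_t$ with deterministic $X_0\in H$ and a progressively measurable drift such that
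\[
|b_t(y)|\le\Lambda k(y),\qquad\|k\|\le C_0,\qquad\P(\Lambda>R)\le C_0e^{-R^2/C_0}\quad(R\ge0).
\]
Here $k$ is a deterministic function and $\Lambda$ is a random variable.

Every solution of \eqref{eq:X}, with $g$ or with $g_n$, is an $N$-field for a $C_0$ that is independent of $N$ and $n$. Indeed, Gronwall's inequality gives $\|X\|_T\le C(1+\|W\|_T)$. So we can take $k(y)=\|w_N(y,\cdot)\|$ and $\Lambda=C(1+\|W\|_T)$, and apply Fernique's theorem.

\begin{lemma}\label{lem:occ}
Let $\psi_n(t,x)$ be uniformly bounded Borel functions with $\psi_n(t,\cdot)\to0$ a.e.\ for each $t$. Then $\E\int_0^T\|\psi_n(t,X_t)\|_1\,dt\to0$, uniformly over $N$-fields with given $N$, $X_0$, $k$ and $C_0$.
\end{lemma}

\begin{proof}
Fix $t>0$ and $y$, and truncate the drift at $\pm Rk(y)$. Girsanov's theorem and the Cauchy--Schwarz inequality give
\[
\E|\psi_n(t,X_t(y))|\le Ce^{-R^2/C_0}+e^{R^2k(y)^2T/(2\eps^2\sigma^2)}\,\big|\psi_n(t,X_0(y)+\eps W^N_t(y))\big|_2 .
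\]
The right side does not depend on the drift, and its last factor tends to zero. Let $n\to\infty$ and then $R\to\infty$, and use dominated convergence in $(t,y)$.
\end{proof}

The following estimate replaces Gronwall's inequality. It is proved in Appendix \ref{app:B}.

\begin{proposition}\label{prop:stab}
Let $X$ be an $M$-field and $Y$ an $N$-field, with $N_0\le N\le M\le\infty$. Put $D_t=\int_0^t(g(s,X_s)-g(s,Y_s))\,ds$. Suppose that
\[
X-Y=\xi+K_ND,\qquad \xi_t=X_0-Y_0+\int_0^th_s\,ds+\eps(W^M_t-W^N_t),
\]
for a progressively measurable $H$-valued process $h$. For $p\ge2$ and $q=6p$ let
\[
\Delta=\|X_0-Y_0\|+\Big(\E\int_0^T\|h_t\|^qdt\Big)^{1/q}+\Big(\sum_{N<i\le M}\lambda_i^2\Big)^{1/2}.
\]
Then
\[
\Big|\,\|X-Y\|_T+\sup_{t\le T}\|D_t\|_1\Big|_p\le C\Delta .
\]
The constant depends only on $p,T,L,\eps,\sigma,\kappa,C_0$ and $\dom$. The same bound holds with $g_n$ in place of $g$.
\end{proposition}

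\begin{proof}[Proof of Theorem \ref{thm:gal}]
\emph{Well-posedness.} Pathwise uniqueness is the case $\Delta=0$ of the proposition, which also gives continuous dependence on $U_0$.

For existence, fix $N$ and let $Y^n$ solve \eqref{eq:X} with the Lipschitz function $g_n$. Apply the proposition with $g_n$ to $Y^n$ and $Y^m$, taking $h=K_N(g_n-g_m)(\cdot,Y^m)$. By Lemma \ref{lem:occ}, $\Delta\to0$ as $n,m\to\infty$. So $Y^n$ converges in $L^p(\Omega;C([0,T],H))$ to a process $X$ adapted to $W$. Taking a weak $L^2$ limit of the drifts shows that $X$ is an $N$-field with the same $k$ and $\Lambda$. Write
\[
g_n(Y^n)-g(X)=(g_n-g_j)(Y^n)+\big(g_j(Y^n)-g_j(X)\big)+(g_j-g)(X).
\]
Let $n\to\infty$ and then $j\to\infty$. By Lemma \ref{lem:occ}, the left side tends to zero in $L^1(\Omega\times[0,T]\times\dom)$. Thus $X$ solves \eqref{eq:X}. On any stochastic basis the solution is this limit, so uniqueness in law holds.

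\emph{Part (a).} Put $G^N_t=\int_0^tg(s,X^N_s)\,ds$. For $N\le M$, the pair $X^M,X^N$ satisfies the assumptions of the proposition with $h=(K_M-K_N)g(\cdot,X^M)$. The moments of $\|X^M\|_T$ are bounded uniformly in $M$, so
\begin{equation}\label{eq:NM}
\Delta\le C\Big(\|(P^M-P^N)U_0\|+\|K_M-K_N\|+(b_N^2-b_M^2)^{1/2}\Big)\le C(\delta_N^2-\delta_M^2)^{1/2}.
\end{equation}
The second inequality uses orthogonality. The case $M=\infty$ is (a).

\emph{Part (b).} We use the original time variable here. The error at time $t$ is at least $\|(P^\infty-P^N)U_t\|$. At $t=0$ this equals $\|U_0-P^NU_0\|$. For $t>0$, the mild formula and $\E O_t=0$ give
\[
|(P^\infty-P^N)U_t|_2\ge\eps\,b_N\Big(\frac{1-e^{-2\alpha t}}{2\alpha}\Big)^{1/2}-Ct\|K-K_N\| .
\]
For a small fixed $t$, this is at least $cb_N$.

\emph{Part (c).} Assign the random variable $(X^N,G^N)\in C([0,T],H\times L^1(\dom))$ to the point $r=\delta_N^2$, including $N=\infty$, and interpolate linearly in $r$. By \eqref{eq:NM} this defines a process on $[0,\delta_{N_0}^2]$ whose increments have $L^p(\Omega)$ norm at most $C_p|r-r'|^{1/2}$, for every $p$. By Kolmogorov's criterion it is H\"older continuous of order $(1-\eta)/2$, and the H\"older constant $Z_\eta$ has all moments. Comparing $r=\delta_N^2$ with $r=0$ gives
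\begin{equation}\label{eq:as}
\|X^\infty-X^N\|_T+\sup_{t\le T}\|G^\infty_t-G^N_t\|_1\le Z_\eta\,\delta_N^{1-\eta}.
\end{equation}

\emph{Part (d).} Under the assumptions, $x=\sup_t\|X^\infty_t\|_\infty$ and $d_N=\sup_t\|X_t^\infty-X_t^N\|_\infty$ are almost surely finite. We have
\[
X^\infty-X^N=(U_0-P^NU_0)+(K-K_N)G^N+K(G^\infty-G^N)+\eps(W-W^N).
\]
With \eqref{eq:as} this yields $d_N\le Ce_N(1+x+d_N)+\|w\|_\infty Z_\eta\delta_N^{1-\eta}$. For large $N$ the term $Ce_Nd_N$ can be absorbed on the left.
\end{proof}

\section{The Stability Estimate}\label{app:B}

We use two known results. The first is \cite[Prop.~2.2]{Davie}. If $B$ is a standard real Brownian motion, $\varphi$ is bounded, and $\varphi,\partial_x\varphi$ are continuous, then
\begin{equation}\label{eq:davie}
\Big|\int_0^t\partial_x\varphi(r,B_r)\,dr\Big|_p\le C_p\sqrt t\,\sup|\varphi| .
\end{equation}
Davie states this for $t=1$ and smooth compactly supported $\varphi$. The form above follows by scaling, approximation and Fatou's lemma.

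The second is Kolmogorov's criterion for rough paths \cite[Thm.~3.1]{FH}. Let $x,y$ be continuous Banach-valued processes on $[0,1]$. Let $z_{s,t}$ be continuous with
\[
\|z_{s,t}-z_{s,r}-z_{r,t}\|\le\|x_{r,t}\|\,\|y_{s,r}\|\qquad(s\le r\le t).
\]
The proof in \cite{FH} uses Chen's relation only through this inequality. Write $[z]_\gamma=\sup_{s<t}\|z_{s,t}\|/(t-s)^\gamma$. Suppose that $q>10$, $|x_{s,t}|_q\le c_1\sqrt{t-s}$, $|y_{s,t}|_q\le c_2\sqrt{t-s}$ and $|z_{s,t}|_{q/2}\le c_1c_2(t-s)$. Then
\begin{equation}\label{eq:kolm}
\big|[x]_{2/5}\big|_q\le Cc_1,\qquad\big|[y]_{2/5}\big|_q\le Cc_2,\qquad\big|[z]_{4/5}\big|_{q/2}\le Cc_1c_2 .
\end{equation}

The next lemma is the main estimate. It allows the two Brownian motions to coincide.

\begin{lemma}\label{lem:area}
Let $B^1,B^2$ be standard $(\cF_t)$-Brownian motions with $\langle B^1,B^2\rangle_t=\rho t$ for a constant $\rho\in[-1,1]$. Let $X^j_t=B^j_t+\int_0^tb^j_r\,dr$, where $b^j$ is progressively measurable and $|b^j|\le L_j$. Let $\varphi_j(t,x)$ be $\cF_0$-measurable random functions with $|\varphi_j|\le1$, whose $x$-derivatives of all orders $\ge0$ are bounded and jointly continuous. Put $A^j_t=\int_0^t\partial_x\varphi_j(r,X^j_r)\,dr$. Then, with $C$ depending only on $p$,
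\[
|A^j_t|_p\le C(\sqrt t+L_jt),\qquad\Big|\int_0^tA^1_r\,dA^2_r\Big|_p\le C(\sqrt t+L_1t)(\sqrt t+L_2t).
\]
\end{lemma}

\begin{proof}
By Brownian scaling we may take $t=1$.

\emph{Step 1: small drifts.} Let $L_1,L_2\le1$. Let $\P_j$ have density $\exp(-\int_0^1b^jdB^j-\frac12\int_0^1(b^j)^2dr)$, so that $X^j$ is a Brownian motion under $\P_j$. These densities and their inverses have universally bounded moments. Call a random variable \emph{tame} if each of its moments is bounded by a universal constant. By H\"older's inequality this notion is the same under $\P$, $\P_1$ and $\P_2$. Applying \eqref{eq:davie} conditionally under $\P_j$ gives $|A^j_{s,t}|_p\le C\sqrt{t-s}$. So $\sup_{r\le1}|A^j_r|$ is tame.

Let $\mathsf P_s$ be the heat semigroup of Brownian motion and put
\[
G(r,\cdot)=\int_r^1\partial_x\mathsf P_{s-r}\varphi_1(s,\cdot)\,ds .
\]
We have $|\partial_x\mathsf P_s\varphi_1|\le Cs^{-1/2}$ and $|\partial^2_x\mathsf P_s\varphi_1|\le Cs^{-1}$. Interpolation and the integrability of $s^{-7/8}$ give
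\begin{equation}\label{eq:G}
|G|\le C,\qquad|G(r,x)-G(r,x')|\le C|x-x'|^{3/4}.
\end{equation}
Since $\partial_rG+\frac12\partial_x^2G=-\partial_x\varphi_1$, It\^o's formula yields
\[
A^1_r=G(0,0)-G(r,X^1_r)+\Sigma_r,\qquad \Sigma_r=\int_0^r\partial_xG(s,X^1_s)\,dX^1_s .
\]
So $\sup_r|\Sigma_r|$ is tame. Under $\P_1$ the process $\Sigma$ is a martingale. By the Burkholder--Davis--Gundy inequalities, $V=\int_0^1\partial_xG(s,X^1_s)^2ds$ is tame, and hence so is $\int_0^1A^2d\Sigma$. Integration by parts gives
\[
\int_0^1A^1dA^2=(G(0,0)+\Sigma_1)A^2_1-\int_0^1A^2d\Sigma-J,\qquad J=\int_0^1G(r,X^1_r)\,\partial_x\varphi_2(r,X^2_r)\,dr .
\]
It remains to show that $J$ is tame.

We work under $\P_2$. The process $B^\perp=B^1-\rho B^2$ has zero covariation with $B^2$, so it is still a martingale. By L\'evy's theorem, $(X^2,B^\perp)$ is an $(\cF_t)$-Wiener process with independent components, the second of which may vanish. Moreover $X^1=\rho X^2+B^\perp+\vartheta$, where $\vartheta$ is adapted, $\vartheta_0=0$ and $|\dot\vartheta|\le2$. Define
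\[
\Phi(r,x,a)=G(r,\rho x+B^\perp_r+a)\,\varphi_2(r,x).
\]
By the product rule, $J$ differs from $J_\infty=\int_0^1\partial_x\Phi(r,X^2_r,\vartheta_r)\,dr$ by at most $V^{1/2}$.

Let $J_n$ be defined like $J_\infty$, with $\vartheta_r$ replaced by its value at $2^{-n}\lfloor2^nr\rfloor$. Then $J_n\to J_\infty$ almost surely. Conditioning on $\cF_0$ and $B^\perp$, we see from \eqref{eq:davie} that $J_0$ is tame. The difference $J_n-J_{n-1}$ is a sum of at most $2^n$ terms
\[
\int_u^{u+2^{-n}}\partial_x\big[\Phi(r,\cdot,\vartheta_u)-\Phi(r,\cdot,\vartheta_{u-2^{-n}})\big](X^2_r)\,dr .
\]
Condition on $\cF_u$ and the whole path $B^\perp$. Then $X^2_{u+\cdot}-X^2_u$ is a Brownian motion, and the function in brackets is deterministic. By \eqref{eq:G} it is bounded by $C2^{-3n/4}$. Hence \eqref{eq:davie} gives
\[
|J_n-J_{n-1}|_p\le C\,2^n\,2^{-n/2}\,2^{-3n/4}=C2^{-n/4}.
\]
This is summable, so $J$ is tame.

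\emph{Step 2: general drifts.} Step 1 and scaling apply on any interval whose length is at most $1$ and at most the inverse square of the drift bounds involved. The starting time and position are absorbed into $\varphi_j$. Splitting $[0,1]$ into $\lceil1\vee L_j^2\rceil$ equal pieces gives $|A^j_r|_p\le C(1+L_j)$ for all $r\le1$.

Since $\int_0^1A^1dA^2+\int_0^1A^2dA^1=A^1_1A^2_1$, we may assume $L_1\le L_2$ for the second bound. With $n=\lceil1\vee L_2^2\rceil$ and $t_i=i/n$,
\[
\int_0^1A^1dA^2=\sum_{i<n}\Big(A^1_{t_i}A^2_{t_i,t_{i+1}}+\int_{t_i}^{t_{i+1}}A^1_{t_i,r}\,dA^2_r\Big).
\]
Its $L^p$ norm is at most $Cn\big((1+L_1)n^{-1/2}+n^{-1}\big)\le C(1+L_1)(1+L_2)$.
\end{proof}

We next need a deterministic estimate. For a bounded measurable function $m_t(y)$ and $\xi\in C([0,T],H)$ define
\[
a_{s,t}=\int_s^tm_r\,dr,\qquad\ba_{s,t}(y,z)=\int_s^tm_r(y)\,a_{s,r}(z)\,dr,\qquad\zeta_{s,t}=\int_s^tm_r\,\xi_{s,r}\,dr .
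\]
For $s\le r\le t$ they satisfy
\begin{equation}\label{eq:chen}
\ba_{s,t}-\ba_{s,r}-\ba_{r,t}=a_{r,t}\otimes a_{s,r},\qquad\zeta_{s,t}-\zeta_{s,r}-\zeta_{r,t}=a_{r,t}\,\xi_{s,r}.
\end{equation}
We measure $a$, $\ba$ and $\xi$ in $L^2$, and $\zeta$ in $L^1$. Put $\Xi=\|\xi\|_T+[\xi]_{2/5}+[\zeta]_{4/5}$, with the seminorms taken over $[0,T]$.

\begin{lemma}\label{lem:lin}
There are $\eta\in(0,1)$ and $C_1\ge1$, depending only on $\kappa$, with the following property. Let $Z=\xi+K_ND$ and $D_t=\int_0^tm_rZ_r\,dr$. Let $[u,v]\subset[0,T]$ have length at most $\ell\le1$, and put $\omega_{s,t}=((t-s)/\ell)^{2/5}$. If $\|a_{s,t}\|\le\eta\,\omega_{s,t}$ and $\|\ba_{s,t}\|\le\eta^2\omega_{s,t}^2$ on $[u,v]$, then
\[
\sup_{u\le t\le v}\|D_t\|_1+\Xi\le C_1(\|D_u\|_1+\Xi).
\]
\end{lemma}

\begin{proof}
Put $(\ba\star Z)(y)=\int\ba(y,z)w_N(y,z)Z(z)\,dz$. The Cauchy--Schwarz inequality, first in $y$ and then in $z$, gives $\|\ba\star Z\|_1\le\kappa\|\ba\|\|Z\|$. Consider the remainder
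\[
R_{s,t}=D_{s,t}-a_{s,t}Z_s-\ba_{s,t}\star Z_s-\zeta_{s,t}=\int_s^tm_rK_N(D_{s,r}-a_{s,r}Z_s)\,dr .
\]
It is $O((t-s)^2)$ because $m$ is bounded. So $\varrho=\sup_{u\le s<t\le v}\|R_{s,t}\|_1/\omega_{s,t}^3$ is finite. Let $\bar Z=\sup_{[u,v]}\|Z\|$ and $\Theta=\varrho+2\eta\bar Z+\Xi$. If $\kappa\eta\le1$, the definition of $R$ gives
\[
\|D_{s,t}-a_{s,t}Z_s\|_1\le\Theta\omega_{s,t}^2,\qquad\|D_{s,t}\|_1\le\Theta\omega_{s,t},\qquad\|Z_{s,t}\|\le(1+\kappa)\Theta\omega_{s,t}.
\]
By \eqref{eq:chen},
\[
R_{s,t}-R_{s,r}-R_{r,t}=a_{r,t}K_N(D_{s,r}-a_{s,r}Z_s)+\ba_{r,t}\star Z_{s,r}.
\]
The $L^1$ norm of the right side is at most $C\eta\Theta\omega_{s,t}^3$. Taking $r$ to be the midpoint gives $\varrho\le2^{-1/5}\varrho+C\eta\Theta$, so $\varrho\le C\eta\Theta$. We also have $\bar Z\le\|Z_u\|+(1+\kappa)\Theta$. Therefore $\Theta\le C\eta\Theta+2\eta\|Z_u\|+\Xi$. For small $\eta$ we conclude that $\Theta\le C(\|Z_u\|+\Xi)\le C(\|D_u\|_1+\Xi)$, which proves the lemma.
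\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
After enlarging $C_0$, we may use the same $k$ and $\Lambda$ for both fields. We may assume $\Delta<\infty$. Since $\|K_ND_t\|\le\kappa\|D_t\|_1$ and $|\,\|\xi\|_T|_p\le C\Delta$, it suffices to bound $D$. In Steps 1--4 we replace $g$ by $g_n$, so that $g_b$ is smooth in $x$. No constant will depend on $n$.

Let $Z=X-Y$ and $X^\theta=\theta X+(1-\theta)Y$. Then $g(t,X_t)-g(t,Y_t)=m_tZ_t$ with $m=m^L+m^b$. Here $m^L$ is the difference quotient of $g_L$, set to zero where $Z=0$, and
\[
m^b_t=\int_0^1\partial_xg_b(t,X^\theta_t)\,d\theta .
\]
For an integer $R\ge1$, truncate the drifts of $X$ and $Y$ at $\pm Rk(y)$ and set them to zero after time $T$. Let $m^R$ be built in the same way from the truncated fields. Then $m^R=m$ on $[0,T]$ on the event $\{\Lambda\le R\}$. In Steps 1--3, the objects $a,\ba,\zeta,\Xi$ are built from $m^R$ and the original $\xi$.

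\emph{Step 1: moments.} For a.e.\ $y$, the noise in $X^\theta(y)$ is a Brownian motion. Its first $N_0$ modes do not depend on $\theta$, so its variance rate is at least $\eps^2\sigma^2$. The noises at $(\theta,y)$ and $(\theta',z)$ have constant correlation. Normalize them and apply Lemma \ref{lem:area} from time $s$, with drift bounds $Rk(y)/(\eps\sigma)$ and $Rk(z)/(\eps\sigma)$. Integrating over $\theta,\theta'$ gives, for $t-s\le T\vee1$,
\begin{equation}\label{eq:mom}
|a_{s,t}(y)|_q\le Ce(y),\qquad|\ba_{s,t}(y,z)|_q\le Ce(y)e(z),\qquad e(y)=\sqrt{t-s}+Rk(y)(t-s).
\end{equation}
The terms involving $m^L$ obey the same bounds, because $|m^L|\le2L$. For the mixed term with $m^b$ in the outer integral, first integrate by parts. By Minkowski's inequality, \eqref{eq:mom} holds for the $L^2$ norms in space with $e$ replaced by $\sqrt{t-s}+R(t-s)$.

Lemma \ref{lem:area} allows $\cF_0$-measurable functions. So these bounds remain true for $a_{\tau+s,\tau+t}$ and $\ba_{\tau+s,\tau+t}$, where $\tau$ is a bounded stopping time, under $\P(\cdot\,|A)$ for any $A\in\cF_\tau$ of positive probability.

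\emph{Step 2: the number of intervals.} Let $\ell=\delta/R$, with $\delta\in(0,1)$ to be chosen. For $t-s\le\ell$ we have $\sqrt{t-s}+R(t-s)\le2\sqrt\delta\,((t-s)/\ell)^{1/2}$. Put
\[
\mathcal H(u,v)=\sup_{u\le s<t\le v}\max\{\|a_{s,t}\|,\|\ba_{s,t}\|^{1/2}\}/\omega_{s,t}.
\]
Step 1, \eqref{eq:chen} and \eqref{eq:kolm} give $\E[\mathcal H(\tau,\tau+\ell)\,|\,\cF_\tau]\le C\sqrt\delta$. As $m^R$ is bounded, $\mathcal H(u,\cdot)$ is continuous and starts at zero. With $\eta$ from Lemma \ref{lem:lin}, define the stopping times
\[
\tau_0=0,\qquad\tau_{j+1}=\inf\{t>\tau_j:\mathcal H(\tau_j,t)\ge\eta\}\wedge(\tau_j+\ell),
\]
and let $\cN_R=\min\{j:\tau_j\ge T\}$.

Given the past, a step is shorter than $\ell$ with probability at most $\pi=C\sqrt\delta/\eta$. Choose $\delta$ so that $\pi C_1^q\le\frac14$. If $\cN_R>j$, then at least $j-T/\ell$ of the first $j$ steps are short. Thus $\P(\cN_R>j)\le2^j\pi^{j-T/\ell}$, and summation gives
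\begin{equation}\label{eq:N}
\E\,C_1^{q\cN_R}\le2C_1^q\,\pi^{-TR/\delta}\le e^{CR}.
\end{equation}

\emph{Step 3: the forcing.} We have $|\xi_{s,t}|_q\le C\Delta\sqrt{t-s}$ and $|a_{s,t}|_q\le CR\sqrt{t-s}$. Integration by parts gives, for a.e.\ $y$,
\[
\zeta_{s,t}=a_{s,t}\xi_{s,t}-\int_s^ta_{s,r}h_r\,dr-\eps\int_s^ta_{s,r}\,d(W^M_r-W^N_r).
\]
By H\"older's inequality, the first two terms have norm at most $CR\Delta(t-s)$ in $L^{q/2}(\Omega;L^1(\dom))$. For the third, \eqref{eq:mom} and the Burkholder--Davis--Gundy inequality at each $y$ give the bound
\[
C(t-s)\int_\dom(1+Rk(y))\Big(\sum_{N<i\le M}\lambda_i^2v_i(y)^2\Big)^{1/2}dy\le CR\Delta(t-s).
\]
So \eqref{eq:chen} and \eqref{eq:kolm} yield $|\Xi|_{q/2}\le CR\Delta$.

\emph{Step 4: summation over $R$.} On $\{\Lambda\le R\}$ we apply Lemma \ref{lem:lin} successively on the intervals $[\tau_j,\tau_{j+1}\wedge T]$. This gives $\sup_t\|D_t\|_1\le C_1^{\cN_R}\Xi$. Decompose $\Omega$ according to the smallest integer $R\ge1$ with $\Lambda\le R$. H\"older's inequality with three factors, \eqref{eq:N} and Step 3 give
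\[
\Big|\sup_{t\le T}\|D_t\|_1\Big|_p\le C\Delta\sum_{R\ge1}R\,e^{CR}\,e^{-(R-1)^2/(3pC_0)}\le C\Delta .
\]

\emph{Step 5: Borel gains.} Return to the original $g$, and let $D^n$ be defined with $g_n$. Then $X-Y=\xi^n+K_ND^n$, where $\xi^n$ is built from
\[
h^n=h+K_N\big[(g-g_n)(\cdot,X)-(g-g_n)(\cdot,Y)\big].
\]
By Lemma \ref{lem:occ} and $|g-g_n|\le4L$, we have $h^n\to h$ in $L^q(\Omega\times[0,T];H)$ and $D^n\to D$ in $L^p(\Omega;C([0,T],L^1(\dom)))$. The bound of Step 4 therefore passes to the limit.
\end{proof}

\end{document}
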